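# A Geometric Criterion for Brøndsted-Rockafellar-Type Theorems for Diagonal Subdifferential Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bifunctions on a closed convex subset $C$ of a Banach space which vanish on the diagonal, are convex and lower semicontinuous in the second variable and are upper semicontinuous in the first. Neither monotonicity nor a triangle inequality is assumed. We introduce a condition on $C$ which plays the role of a nonempty relative interior modulo compact sets. Under this condition the diagonal subdifferential of every such bifunction has a domain dense in $C$, is maximal monotone whenever it is monotone, and satisfies a Brøndsted-Rockafellar-type theorem whose dual estimate holds on any prescribed compact set. If $C$ is separable or the space is weakly compactly generated, the condition is also necessary: when it fails, some continuous bifunction of this class has no diagonal subgradient at any point.

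**Key Words.** bifunction, diagonal subdifferential operator, Brøndsted-Rockafellar Theorem, Ky Fan inequality, maximal monotone operator, generalized interior

**AMS subject classification.** 49J52, 47H05, 47H10, 52A07

## 1 Introduction and preliminaries

Let $X$ be a real Banach space with closed unit ball $B$ and dual $X^*$. The letter $C$ always stands for a nonempty closed convex subset of $X$. Convex functions on $C$ are extended by $+\infty$, and $\partial$ is the convex subdifferential. We write $t_+=\max\{t,0\}$.

Let $F:C\times C\to\mathbb R$ vanish on the diagonal. For $\varepsilon\ge0$ and $x\in C$ put
$$A^F_\varepsilon(x)=\{x^*\in X^*: F(x,y)\ge\langle x^*,y-x\rangle-\varepsilon\ \ \forall y\in C\},$$
and put $A^F_\varepsilon(x)=\emptyset$ for $x\notin C$. The *diagonal subdifferential operator* of $F$ is $A^F=A^F_0$, and its domain is $D(A^F)=\{x:A^F(x)\neq\emptyset\}$. Our starting point is the following counterpart of the Brøndsted-Rockafellar Theorem [8].

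**Theorem 1** (Boţ and Csetnek [6]) *Suppose that $F$ vanishes on the diagonal, is convex and lower semicontinuous in the second variable, and satisfies $F(x,z)\le F(x,y)+F(y,z)$ on $C$. If $\varepsilon,\lambda>0$ and $x_0^*\in A^F_\varepsilon(x_0)$, then there are $x\in C$ and $x^*\in A^F(x)$ with $\|x-x_0\|\le\varepsilon/\lambda$ and $\|x^*-x_0^*\|\le\lambda$. Moreover, $D(A^F)$ is dense in $C$.*

The triangle inequality is a strong restriction. Recall that $F$ is *monotone* if $F(x,y)+F(y,x)\le0$ on $C$. A monotone bifunction satisfying the triangle inequality satisfies it with equality, so it has the form $f(y)-f(x)$. We ask what remains of Theorem 1 under the usual hypotheses of Ky Fan's inequality. We call $F$ *admissible* if

(i) $F(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$;

(ii) $F(x,x)=0$ for each $x\in C$;

(iii) $F(\cdot,y)$ is upper semicontinuous for each $y\in C$.

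There are two classical reasons for an admissible bifunction to have diagonal subgradients. One is local compactness of $C$, through Ky Fan's inequality [11]. The other is a nonempty *relative interior*, by which we mean the interior of $C$ in its closed affine hull. Further results use additional structure of $F$. In reflexive spaces, monotonicity or concavity in the first variable leads to maximal monotonicity of $A^F$ (see [3, 13, 14]). Nonreflexive spaces were treated by Iusem and Svaiter [15] and by Boţ and Grad [7]. In particular, it is proved in [7] that $A^F$ is maximal monotone if $F$ is admissible and concave in the first variable and $C$ has nonempty relative interior.

We show that the two classical reasons are instances of one condition, and that for separable sets this condition is exact. A *piece* of $C$ is a set $C\cap(x+rB)$ with $x\in C$ and $r>0$.

**Definition.** The set $C$ is *essentially solid* if there are a piece $P$ of $C$, a number $\delta>0$ and a compact set $Q\subseteq X$ such that
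$$(P-P)\cap\delta B\subseteq\tfrac12P+Q. \tag{1}$$

The closest notion known to us is that of a compactly epi-Lipschitzian set, due to Borwein and Strójwas [5]. For closed convex sets it amounts to having a whole ball on the left of (1), and it forces nonempty relative interior and finite codimension [4]. Condition (1) forces neither.

To state a Brøndsted-Rockafellar theorem in this generality one has to replace $A^F_\varepsilon$. Indeed, for $F(x,y)=(y-x)^2$ on $\mathbb R$ we have $A^F\equiv\{0\}$ and $A^F_\varepsilon\equiv[-2\sqrt\varepsilon,2\sqrt\varepsilon]$. We use the enlargement studied in [9],
$$(A^F)^\varepsilon(x_0)=\{x_0^*\in X^*:\langle x^*-x_0^*,x-x_0\rangle\ge-\varepsilon\ \text{ whenever } x^*\in A^F(x)\},\qquad x_0\in X.$$
If $x_0\in C$ and $-F(y,x_0)\ge\langle x_0^*,y-x_0\rangle-\varepsilon$ for all $y\in C$, then $x_0^*\in(A^F)^\varepsilon(x_0)$. In particular, $A^F_\varepsilon\subseteq(A^F)^\varepsilon$ for monotone $F$. Our main result is the following.

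**Theorem 2** *Consider the following statements.*

*(a) $C$ is essentially solid.*

*(b) For every admissible $F$, all $\eta>\varepsilon\ge0$ and $\lambda>0$, all $x_0\in X$ and $x_0^*\in(A^F)^\varepsilon(x_0)$, and every compact set $T\subseteq B$, there are $x\in C$ and $x^*\in A^F(x)$ with*
$$\|x-x_0\|\le\frac\eta\lambda\qquad\text{and}\qquad|\langle x^*-x_0^*,v\rangle|\le\lambda\quad\forall v\in T.$$

*(c) For every admissible $F$ one has $(A^F)^0(x)\subseteq A^F(x)$ for all $x\in X$.*

*(d) For every admissible $F$ the set $D(A^F)$ is dense in $C$.*

*(e) For every continuous admissible $F$ the set $D(A^F)$ is nonempty.*

*(f) There is a compact set $K\subseteq C$ such that every continuous convex function $f:C\to\mathbb R$ is subdifferentiable at some point of $K$.*

*In every Banach space, (a) implies (b)–(f). If $C$ is separable, or if $X$ is weakly compactly generated (for instance, reflexive), then all six statements are equivalent.*

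The slack $\eta>\varepsilon$ in (b) is that of the strict Brøndsted-Rockafellar property of [19]. The set $T$ cannot be replaced by $B$ unless $C$ is locally compact (Proposition 9). Statement (c) says that $A^F$ contains its monotone polar; for subdifferentials of functions, compare [18]. It extends the result of [7] quoted above to all essentially solid sets (Corollary 8).

Nowhere subdifferentiable lower semicontinuous convex functions are known outside the class of Banach spaces [8, 21]. By Theorem 2, continuous admissible bifunctions with no diagonal subgradient exist already on the positive cone of $\ell^2$ and on certain ellipsoids.

Besides separation and the Moreau-Rockafellar sum rule, the proof of Theorem 2 uses three known facts.

* A set-valued self-map of a nonempty compact convex subset of $X$, with closed graph and nonempty convex values, has a fixed point [12].
* A finite lower semicontinuous convex function on a polytope is continuous [20, Theorem 10.2].
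* If $X$ is weakly compactly generated, each point in the weak\* closure of a bounded subset of $X^*$ is the weak\* limit of a sequence from that subset. This holds because the dual ball is an Eberlein compact (see [2, 10]).

Section 2 studies condition (1). Sections 3 and 4 prove its sufficiency and its necessity, respectively.

## 2 Essentially solid sets

Essential solidity is invariant under translations. We shall often use the following observation.

$(*)$ *If $S$ is compact and $A\subseteq S+\delta B$ with $\delta>0$, then $A\subseteq Z+3\delta B$ for some finite set $Z\subseteq A$.*

Indeed, finitely many balls of radius $3\delta/2$ cover $A$, and one picks a point of $A$ in each ball that meets it. We first show that neither the piece nor the factor $1/2$ in (1) is special.

**Lemma 3** *Let $C$ be essentially solid, let $P$ be any piece of $C$ and put $\Delta=P-P$. For all $m,\theta>0$ and every compact set $S$ there are $\delta>0$ and a compact set $Q$ with*
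$$(m\Delta+S)\cap\delta B\subseteq\theta P+Q.$$

**Proof.** First let $P$ be a piece satisfying (1), with data $\delta_1$ and $Q_1$. Suppose that $\Delta\cap\delta_nB\subseteq2^{-n}P+Q_n$ with $Q_n$ compact, and put $\delta_{n+1}=\min\{\delta_n,2^{-n}\delta_1/3\}$. Each $d\in\Delta\cap\delta_{n+1}B$ has the form $2^{-n}c+q$, where $q\in Q_n$ and
$$c\in A:=P\cap\bigl(-2^nQ_n+\tfrac{\delta_1}3B\bigr).$$
By $(*)$, there is a finite $Z\subseteq P$ with $A\subseteq Z+(\Delta\cap\delta_1B)\subseteq Z+\frac12P+Q_1$. Hence
$$d\in2^{-n-1}P+Q_n+2^{-n}(Z+Q_1),$$
which continues the induction. If $2^{-n}\le\theta$, then $2^{-n}P$ lies in a translate of $\theta P$. This proves the case $m=1$, $S=\{0\}$.

For general $m$ and $S$, choose $\delta>0$ and a compact $Q'$ with $\Delta\cap\frac{3\delta}{2m}B\subseteq\frac\theta{2m}P+Q'$. Apply $(*)$ to $\Delta\cap(-\frac1mS+\frac\delta mB)$ to get a finite set $Z\subseteq\Delta$. If $d\in\Delta$, $w\in S$ and $\|md+w\|\le\delta$, then $(d-z)/2\in\Delta\cap\frac{3\delta}{2m}B$ for some $z\in Z$. Thus $md+w\in\theta P+2mQ'+mZ+S$.

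Finally, let $\hat P$ be another piece. By convexity, for small $s>0$ the set $\hat P$ contains a translate of $sP$, and $P$ contains a translate of $s\hat P$. Then $\hat P-\hat P\subseteq s^{-1}\Delta$. The assertion for $\hat P$ follows from that for $P$, used with $m/s$ and $\theta s$. □

The next lemma describes the failure of (1) in dual terms.

**Lemma 4** *Let $X$ be weakly compactly generated, let $0\in C$ and $P=C\cap B$. If $C$ is not essentially solid, there is $\theta\in(0,1]$ with the following property. For every $r>0$ there are a weak\* null sequence $(\ell_n)$ in $X^*$ and a sequence $(v_n)$ in $P$ such that*
$$\sup_P\ell_n\le1,\qquad\ell_n(v_n)\le-\theta,\qquad\|v_n-v_k\|\le r\qquad\text{for all }n,k. \tag{2}$$

**Proof.** For bounded sets write $A\prec A'$ if for every $\eta>0$ there is a finite set $Z$ with $A\subseteq A'+Z+\eta B$. This relation is transitive. It is preserved by sums, by scalar multiples and by finite unions on the left. Put $\Delta=P-P$ and consider the property

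$(\dagger)$ for every $\theta>0$ there is $r(\theta)>0$ such that $A\prec-\theta P$ for all $A\subseteq P$ of diameter at most $r(\theta)$.

In (I) and (II) we show that $(\dagger)$ implies (1).

(I) *If $(\dagger)$ holds, then for each $\theta>0$ there is $\delta>0$ with $\Delta\cap\delta B\prec\theta P$.*

Put $s=\min\{1,r(1)/2\}$. Then $sP\prec-P$, so $-P\prec s^{-1}P$ and $\Delta\prec\frac2sP$. Let $\theta'=s^2\theta/4$ and $\delta=r(\theta')/2$, and choose a finite $Z$ with $sP\subseteq-P+Z+\delta B$. By $(\dagger)$, the sets $A_z=P\cap(z/2+\delta B)$ satisfy $A_z\prec-\theta'P$.

Let $a,b\in P$ with $\|a-b\|\le\delta$. There are $c\in P$ and $z\in Z$ with $\|sa+c-z\|\le\delta$. Both $(sa+c)/2$ and $(sb+c)/2$ then belong to $A_z$. Consequently,
$$\Delta\cap\delta B\subseteq\frac2s\bigcup_{z\in Z}(A_z-A_z)\prec\frac{2\theta'}s\Delta\prec\theta P.$$

(II) *Removal of the error term.* For $k\ge0$ let $\theta_k=6^{-k}/4$. By (I), choose $0<\delta_k\le\theta_k$ such that $\Delta_k:=\Delta\cap\delta_kB\prec\theta_kP$. There is a finite $Z'_k$ such that $\Delta_k\subseteq\theta_kP+A_k$, where
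$$A_k=(\Delta_k-\theta_kP)\cap\bigl(Z_k'+\tfrac13\delta_{k+1}B\bigr).$$
Since $A_k-A_k\subseteq3\Delta$, observation $(*)$ gives a finite set $Z_k\subseteq A_k\subseteq2\theta_kB$ with
$$\Delta_k\subseteq\theta_kP+Z_k+3\Delta_{k+1}.$$
We iterate this inclusion. As $3^k\delta_k\to0$, every $d\in\Delta_0$ has a representation
$$d=\sum_{k\ge0}3^k\theta_kc_k+\sum_{k\ge0}3^kz_k,\qquad c_k\in P,\quad z_k\in Z_k.$$
The first sum is in $\frac12P$, because $\sum3^k\theta_k=\frac12$ and $P$ is closed, bounded and convex. The second lies in a continuous image of the compact space $\prod_kZ_k$. So (1) holds.

(III) Since $C$ is not essentially solid, $(\dagger)$ fails for some $\theta$, which we may take in $(0,1]$. Given $r>0$, choose $A\subseteq P$ of diameter at most $r$ with $A\not\prec-\theta P$. Bounded subsets of finite-dimensional spaces are totally bounded. Hence there is $\eta>0$ such that for each finite-dimensional subspace $V$ some $v_V\in A$ has distance at least $\eta$ from $V-\theta P$.

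Separation gives a functional $u_V$ of norm one which vanishes on $V$ and satisfies $u_V(v_V)\le-\theta\sup_Pu_V-\eta$. Put
$$\ell_V=\frac{u_V}{\sup_Pu_V+\eta/\theta}.$$
Then $\sup_P\ell_V\le1$, $\ell_V(v_V)\le-\theta$ and $\|\ell_V\|\le\theta/\eta$. The origin is in the weak\* closure of the bounded set of all $\ell_V$, so it is the weak\* limit of a sequence from this set. That sequence and the corresponding points $v_V$ satisfy (2). □

The rest of this section illustrates the definition and is not needed for Theorem 2. The first statement can also be deduced from [4].

**Proposition 5** *If $C$ is essentially solid and its affine hull is closed, then $C$ has nonempty relative interior.*

**Proof.** We may assume that $0\in C$ and, by Lemma 3, that (1) holds for $P=C\cap B$. Intersecting $Q$ with the span of $C$, we may also assume that this span is $X$. By Baire's theorem the closure of $P-P$ is a neighbourhood of $0$. Since $\frac12P+Q$ is closed, it contains $\delta B$ for some $\delta>0$.

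Take a polytope $\Pi$ with $Q\subseteq\Pi+\frac\delta2B$. Comparison of support functions gives $\frac\delta2B\subseteq\frac12P+\Pi$. Choose a polytope in $P$ which contains $0$ and whose span contains $\Pi$, and let $p$ be in its relative interior. For small $s>0$ we have $p+s\Pi\subseteq P$, and hence $p+\frac{s\delta}2B\subseteq(1+\frac s2)P$. □

Thus the positive cones of $c_0$, $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, are not essentially solid. Neither is the set of probability densities in $L^1[0,1]$.

**Example 1** Let $Y$ be a closed subspace with quotient map $q:X\to X/Y$. Suppose that a piece $P$ contains $x_0+r(B\cap Y)$ for some $x_0$ and $r>0$, and that $q(P)$ is relatively compact. Then $C$ is essentially solid.

Indeed, by the Bartle-Graves theorem (see [10]), $q$ has a continuous right inverse $\sigma$ with $\sigma(0)=0$. For all sufficiently small $d\in P-P$ we have $d-\sigma(qd)\in\frac r2(B\cap Y)\subseteq\frac12(P-x_0)$, while $\sigma(qd)$ stays in a fixed compact set. The extreme cases are the locally compact sets and the sets with nonempty relative interior.

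**Example 2** Let $M$ be a bounded positive self-adjoint operator on a Hilbert space. *The ellipsoid $C=M(B)$ is essentially solid if and only if the essential spectrum of $M$ misses some interval $(0,a]$.*

If it does, let $E$ be the spectral projection of $[0,a]$, so that $ME$ is compact. If $u\in B$ and $\|2Mu\|\le a/2$, then $\|u-Eu\|\le1/4$, and so $2Mu\in\frac12C+2ME(B)$.

Conversely, suppose that (1) holds with $P=C$ and that $a\in(0,\delta/2)$ is in the essential spectrum. Take an orthonormal sequence with $Mu_n-au_n\to0$. Eventually $2Mu_n\in(C-C)\cap\delta B$, and $\langle u_n,2Mu_n\rangle\to2a$. But the supremum of $\langle u_n,\cdot\rangle$ on $\frac12C+Q$ tends to $a/2$, a contradiction.

**Example 3** *Even in Hilbert space, an essentially solid set need not be of the type in Example 1.* We use a spiral of the kind employed by Kalton [16].

Let $X$ be the Hilbert sum of the spaces $\mathbb C^n$, $n\ge2$, regarded as a real space with scalar product $\operatorname{Re}(\cdot|\cdot)$. Put $\alpha_n=\pi/\log n$ and $\Phi_n(a)=(a_j|a_j|^{i\alpha_n})_j$ for $a\in\mathbb R^n$, zero coordinates being left equal to zero. Let $C_n$ be the convex hull of $\{\Phi_n(a):\|a\|\le1\}$. The inequality $t\log(1/t)\le1$ on $(0,1]$ gives
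$$|\operatorname{Im}(u|u')|\le2\alpha_n\qquad\forall u,u'\in C_n. \tag{3}$$
Write a unit vector $z\in\mathbb C^n$ as $z_j=|z_j|^{i\alpha_n}(a_j+ib_j)$ with $a,b\in\mathbb R^n$. The same inequality gives $\|z-\Phi_n(a)-i\Phi_n(b)\|\le2\alpha_n$. If $t\ge0$ and $tz\in C_n$, pairing with $\Phi_n(b)$ and using (3) yields $t\|b\|^2\le6\alpha_n$. Thus each $u\in C_n$ is within $\omega_n=\sqrt{6\alpha_n}+2\alpha_n$ of $\|u\|C_n$. Define
$$C=\Bigl\{(t_nu_n)_n:u_n\in C_n,\ \sum t_n^2\le1\Bigr\},\qquad Q=\Bigl\{(q_n)_n:\sum\omega_n^{-2}\|q_n\|^2\le1\Bigr\}.$$
The set $C$ is closed, bounded, convex and symmetric, $Q$ is compact, and each $x\in C$ lies in $\|x\|C+Q$. Therefore $(C-C)\cap\frac12B\subseteq\frac12C+2Q$.

Suppose that $Y$ is as in Example 1. Then $r(B\cap Y)\subseteq C$ by symmetry, and $q(C)$ is relatively compact, which implies $\sup_{u\in C_n}\operatorname{dist}(u,Y)\to0$. The coordinate unit vectors belong to $C_n$. Averaging squared distances over all signs, we find $z_n\in\{\pm n^{-1/2}\}^n$ with $\operatorname{dist}(z_n,Y)\to0$. Hence $\liminf_n\sup_C\operatorname{Re}(\cdot|z_n)\ge r$. However, $-iz_n=\Phi_n(z_n)\in C_n$, so by (3) these suprema are at most $2\alpha_n$, a contradiction.

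## 3 A Brøndsted-Rockafellar-type theorem

In this section $X$ is an arbitrary Banach space. The positive part of Theorem 2 rests on the following result. It solves the variational inequality for $A^F$, up to any prescribed error, against a given compact set of test points.

**Theorem 6** *Let $C$ be essentially solid and $F$ admissible. Let $S\subseteq X$ be a compact convex set meeting $C$, and let $\kappa>0$. Then there are $x\in C\cap(S+\kappa B)$ and $x^*\in A^F(x)$ such that*
$$\langle x^*,w-x\rangle\ge-\kappa\qquad\forall w\in S.$$

**Proof.** We may assume that $0\in S\cap C$. Fix $\rho\ge2$ with $S\subseteq(\rho-2)B$, and put $P=C\cap\rho B$ and $\Delta=P-P$.

(I) *An upper bound for $F$.* We claim that there are $N>0$, $0<r\le\min\{1,\kappa\}$ and a set $P'=a+sP$, with $a\in X$ and $s>0$, such that
$$P'\subseteq P\cap\tfrac r2B,\qquad F(x,c)\le N\quad\forall x\in C\cap(S+rB),\ \forall c\in P'. \tag{4}$$
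We use a category argument of the kind familiar from local boundedness theorems (cf. [1]). The sets
$$E_n=\{c\in P:F(x,c)\le n\ \ \forall x\in C\cap(S+n^{-1}B)\}$$
are closed, convex and increasing. They cover $P$, because $S$ is compact and $F(\cdot,c)$ is finite and upper semicontinuous. By Baire's theorem, some $E_N$ contains both $0$ and a nonempty relatively open subset of $P$. It therefore contains a positive homothetic copy of $P$. Put $r=\min\{1/N,\kappa\}$ and shrink this copy towards $0$ to obtain $P'$.

(II) *A map into a compact set.* Let $m=N/\kappa$. Lemma 3, with $\theta=s/2$, gives $\delta\in(0,r/4]$ and a compact set $Q$ such that
$$\bigl((m+1)\Delta+mS\bigr)\cap\delta B\subseteq\tfrac12(P'-Q). \tag{5}$$
Only points of $Q\cap rB$ can be used in (5), so we assume that $Q\subseteq rB$. Let $K$ be the closed convex hull of $S\cup Q$, and let $K_0=K\cap C$. These sets are compact and convex, they contain $0$, and they lie in $S+rB\subseteq(\rho-1)B$. For $y\in P$ define
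$$\tau(y)=\inf\{t\ge0: y+tc\in(1+t)K\ \text{ for some }c\in P'\}.$$
Applying (5) to $-\delta y/\rho$ gives $c\in P'$ and $q\in Q$ with $y+tc=tq$, where $t=\rho/(2\delta)$. As $0\in K$, it follows that $\tau(y)\le\rho/(2\delta)$.

The function $\tau$ is convex, since $P'$ and $K$ are convex. Since $P'$ is closed and bounded, the set
$$\{(y,t,k)\in P\times[0,\infty)\times K:(1+t)k-y\in tP'\}$$
is closed. By compactness of $K$, the infimum defining $\tau$ is attained and $\tau$ is lower semicontinuous. Hence $\tau$ is continuous on every polytope in $P$. It follows that
$$R(y)=\{k\in K:(1+\tau(y))k-y\in\tau(y)P'\}$$
is a nonempty convex subset of $K_0$, and that the restriction of $R$ to any polytope in $P$ has closed graph.

(III) *Descent directions.* Put $L=N/\delta$, and suppose that no $x\in K_0$ satisfies the conclusion of the theorem. For $x\in K_0$ consider
$$p_x(v)=\inf\{\kappa\mu+L\|v-\mu(w-x)\|:\mu\ge0,\ w\in S\}.$$
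This function is sublinear, $0\le p_x\le L\|\cdot\|$, and $p_x(w-x)\le\kappa$ for $w\in S$. If $x$ minimized $F(x,\cdot)+p_x(\cdot-x)$ on $C$, the sum rule would give $x^*\in A^F(x)$ with $-x^*\le p_x$, and the conclusion would hold at $x$. Thus there are $y\in C$, $\mu\ge0$ and $w\in S$ with
$$F(x,y)+\kappa\mu+L\|y-x-\mu(w-x)\|<0. \tag{6}$$
By convexity, (6) persists if $y-x$ and $\mu$ are multiplied by the same number in $(0,1]$. We may therefore take $y\in P$ and $\mu\le1$.

For a fixed triple $(y,\mu,w)$, inequality (6) holds on a relatively open set of points $x\in K_0$, by upper semicontinuity. Take a finite cover of $K_0$ by such sets, with triples $(y_i,\mu_i,w_i)$, and a subordinate continuous partition of unity $(\psi_i)$. Put
$$y(x)=\sum_i\psi_i(x)y_i,\qquad\mu(x)=\sum_i\psi_i(x)\mu_i,$$
and choose $w(x)\in S$ with $\mu(x)w(x)=\sum_i\psi_i(x)\mu_iw_i$. By convexity, the triple $(y(x),\mu(x),w(x))$ satisfies (6) at each $x\in K_0$.

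(IV) *The contradiction.* The continuous map $y(\cdot)$ takes values in a polytope in $P$. By (II), the map $x\mapsto R(y(x))$ has a fixed point $x\in K_0$. Write $y,\mu,w$ for the associated triple, and put
$$t=\tau(y),\qquad e=y-x-\mu(w-x).$$
There is $c\in P'$ with $y+tc=(1+t)x$. Convexity and (4) give
$$0=(1+t)F(x,x)\le F(x,y)+tN.$$
Together with (6), this yields $\kappa\mu+L\|e\|<tN$. Hence $t>0$, $\mu<mt$ and $\|e\|<\delta t$. Since $0\in P\cap S$, we obtain
$$-\frac et=(c-x)+\frac\mu t(w-x)\in\bigl((m+1)\Delta+mS\bigr)\cap\delta B.$$
By (5), $-e=\frac t2(c'-q)$ for some $c'\in P'$ and $q\in Q$. Therefore
$$y+\frac t2c'=(1-\mu)x+\mu w+\frac t2q\in\Bigl(1+\frac t2\Bigr)K.$$
This means that $\tau(y)\le t/2$, which contradicts $\tau(y)=t>0$. □

**Remark 1** *The point $x$ was found in the compact set $K_0\subseteq S+rB$. Once $S,\kappa,\rho,N,r$ and $P'$ are fixed, the same $K_0$ serves for all admissible $F$ satisfying (4).*

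**Corollary 7** *If $C$ is essentially solid, then statements (b)–(f) of Theorem 2 hold.*

**Proof.** Statements (d) and (e) follow from Theorem 6 with $S=\{x_0\}$, $x_0\in C$.

For (f) assume that $0\in C$. Take $S=\{0\}$, $\rho=2$, $N=\kappa=1$, $r=1/n$ and $P'=P/(4n)$, and let $K_n\subseteq C\cap n^{-1}B$ be the compact set from Remark 1. Then $\{0\}\cup\bigcup_nK_n$ is compact. For each continuous convex $f$, the bifunction $f(y)-f(x)$ satisfies (4) when $n$ is large, so $f$ is subdifferentiable at a point of $K_n$.

For (b) and (c), let $x_0^*\in(A^F)^\varepsilon(x_0)$. Subtracting $\langle x_0^*,y-x\rangle$ from $F$, we may assume that $x_0^*=0$. Let $\nu,\kappa>0$, and let $S$ be a compact convex set which contains $x_0$ and meets $C$. Apply Theorem 6 to the admissible bifunction
$$F(x,y)+\nu\|y-x_0\|-\nu\|x-x_0\|.$$
By the sum rule we get $x\in C$, $x^*\in A^F(x)$ and $j\in X^*$ such that $\|j\|\le\nu$, $\langle j,x-x_0\rangle=\nu\|x-x_0\|$ and
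$$\langle x^*+j,w-x\rangle\ge-\kappa\qquad\forall w\in S. \tag{7}$$
Since $0\in(A^F)^\varepsilon(x_0)$, we also have $\langle x^*+j,x_0-x\rangle\le\varepsilon-\nu\|x-x_0\|$. Comparison with (7) gives
$$\|x-x_0\|\le\frac{\varepsilon+\kappa}\nu,\qquad\langle x^*+j,w-x_0\rangle\ge-(\varepsilon+\kappa)\quad\forall w\in S. \tag{8}$$

To prove (b), take $\kappa=(\eta-\varepsilon)/2$ and $\nu=\lambda(\varepsilon+\kappa)/\eta<\lambda$, and let $S$ also contain the sets $x_0\pm\frac{\varepsilon+\kappa}{\lambda-\nu}T$. Then (8) gives $\|x-x_0\|\le\eta/\lambda$ and $|\langle x^*+j,v\rangle|\le\lambda-\nu$ for $v\in T$. Hence $|\langle x^*,v\rangle|\le\lambda$ on $T$.

To prove (c), let $\varepsilon=0$, fix $w\in C$ and take $S=[x_0,w]$. Keep $\nu$ fixed and let $\kappa\downarrow0$. By (8) the corresponding points $x$ tend to $x_0$, so $x_0\in C$. By (7),
$$F(x,w)\ge\langle x^*,w-x\rangle\ge-\kappa-\nu\|w-x\|.$$
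Upper semicontinuity gives $F(x_0,w)\ge-\nu\|w-x_0\|$. As $\nu$ and $w$ are arbitrary, $0\in A^F(x_0)$. □

**Corollary 8** *Let $C$ be essentially solid and $F$ admissible. If $A^F$ is monotone, then it is maximal monotone. This is the case if $F$ is monotone, and also if $F$ is concave in the first variable.*

**Proof.** The first assertion follows from (c). For the second it suffices to show that $x^*\in A^F(x)$ implies $F(y,x)\le\langle x^*,x-y\rangle$ for all $y\in C$. This is clear for monotone $F$. In the concave case put $x_t=x+t(y-x)$ for $0<t<1$. Then
$$0=F(x_t,x_t)\ge(1-t)F(x,x_t)+tF(y,x_t)\ge(1-t)t\langle x^*,y-x\rangle+tF(y,x_t).$$
Divide by $t$, let $t\downarrow0$ and use the lower semicontinuity of $F(y,\cdot)$. □

The compact set $T$ in (b) is unavoidable. This is a short consequence of two classical theorems.

**Proposition 9** *If $C$ is locally compact, then (b) holds with $T=B$ and $\eta=\varepsilon$. If $C$ is not locally compact, then for all $x_0\in C$ and $\varepsilon>0$ there is a continuous admissible $F$ such that $0\in(A^F)^\varepsilon(x_0)$ and every element of the range of $A^F$ has norm at least $1$.*

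**Proof.** By convexity, either all pieces of $C$ are compact or none is. In the first case assume that $x_0^*=0$ and take $\rho>\max\{\varepsilon/\lambda,\operatorname{dist}(x_0,C)\}$. Ky Fan's inequality [11] states that an admissible bifunction $G$ on a nonempty compact convex set has a point $x$ with $G(x,\cdot)\ge0$. Apply it on $C\cap(x_0+\rho B)$ to $F(x,y)+\lambda\|y-x_0\|-\lambda\|x-x_0\|$. The sum rule gives $x^*+j+n^*=0$, where $x^*\in A^F(x)$, $j\in\lambda\,\partial\|\cdot-x_0\|(x)$, and $n^*$ is normal to $x_0+\rho B$ at $x$. Thus
$$-\varepsilon\le\langle x^*,x-x_0\rangle\le-\lambda\|x-x_0\|.$$
It follows that $\|x-x_0\|\le\varepsilon/\lambda<\rho$, so $n^*=0$ and $\|x^*\|\le\lambda$.

In the second case assume that $x_0=0$. By a theorem of Klee [17], every noncompact convex subset of a normed space has a continuous self-map without fixed points. Apply this to $C\cap\varepsilon B$ and compose with the radial retraction. We get a continuous map $h:C\to C\cap\varepsilon B$ without fixed points. Put $F(x,y)=\|y-h(x)\|-\|x-h(x)\|$. If $x^*\in A^F(x)$, testing with $y=h(x)$ gives $\|x^*\|\ge1$, and testing with $y=0$ gives $\langle x^*,x\rangle\ge-\varepsilon$. □

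## 4 Bifunctions without diagonal subgradients

When (1) fails, we construct a path of convex functions of controlled size which eventually becomes steep at every point of $C$.

**Lemma 10** *Let $X$ be weakly compactly generated, and suppose that $C$ contains $0$ and is not essentially solid. For every $L\ge1$ there are $\gamma\in(0,1]$, $\Lambda>0$, a continuous function $\sigma:C\to[1,\infty)$ and convex $\Lambda$-Lipschitz functions $g_s:C\to\mathbb R$, $s\ge1$, such that*

*(i) the map $(s,y)\mapsto g_s(y)$ is continuous and $0\le g_s(y)\le3+\|y\|$;*

*(ii) for all $x\in C$ and $s\ge\sigma(x)$ there is $y\in C$ with*
$$g_s(y)\le g_s(x)-\gamma\qquad\text{and}\qquad\|y-x\|\le\frac\gamma L(3+\|x\|).$$

**Proof.** (I) *The construction.* Let $P$ and $\theta$ be as in Lemma 4, and set
$$\beta=\frac{\theta^2}8,\qquad\zeta=\frac1{16L},\qquad r=\frac\beta{8L},\qquad\gamma=\frac{\zeta\beta}4.$$
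Take $(\ell_n)$ and $(v_n)$ satisfying (2) for this $r$. Passing to a subsequence, we may assume that $|\ell_{n+1}(v_n)|\le\beta$. The convex hull $H$ of the points $v_n$ lies in $P$ and has diameter at most $r$.

For $s=n+u$ with $0\le u\le1$, put $\ell_s=(1-u)\ell_n+u\ell_{n+1}$. Then $\ell_s\le1$ on $P$, and $\ell_s\to0$ weak\* as $s\to\infty$. Moreover,
$$\text{for every }s\ge1\text{ there is }v\in H\text{ with }\ell_s(v)\le-\beta. \tag{9}$$
Indeed, if $1-u\ge\theta/4$, then $\ell_s(v_n)\le-\theta^2/4+\beta=-\beta$. Otherwise $\ell_s(v_{n+1})\le\theta/4-3\theta/4\le-\beta$.

Choose $M$ so large that $1/M\le\zeta r$ and $\sup_n\|\ell_n\|/M\le\gamma$, and define
$$\phi(y)=\sup\bigl\{t-M\|y-(1-t)c-th\|:\ 0\le t\le1,\ c\in C,\ h\in H\bigr\}.$$
The pairs $(t,(1-t)c+th)$ form a convex set, so $\phi$ is concave. It is $M$-Lipschitz, takes values in $[0,1]$ on $C$, and equals $1$ on $H$. Put
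$$b(y)=\Bigl(1-\frac{\phi(y)}{2\zeta}\Bigr)_+,\qquad g_s(y)=b(y)+\bigl(1+\ell_s(y)\bigr)_+.$$
The functions $g_s$ are convex and have a common Lipschitz constant $\Lambda$. For $y\in C$ the point $y/\max\{1,\|y\|\}$ lies in $P$, so $\ell_s(y)\le1+\|y\|$. This gives (i).

(II) *Descent at a fixed point.* We claim that for each $x\in C$ and all sufficiently large $s$ there is $y\in C$ with
$$g_s(y)\le g_s(x)-2\gamma,\qquad\|y-x\|\le\frac\gamma L(1+\|x\|). \tag{10}$$

Suppose first that $\phi(x)\le\zeta$, so that $b(x)\ge1/2$. For $y'=(1-\zeta)x+\zeta v_1$, concavity gives $\phi(y')\ge\phi(x)+\zeta/2$, and hence $b(y')\le b(x)-1/4$. The second summand of $g_s$ is convex, nonnegative and at most $2$ at $v_1$. From $x$ to $y'$ it therefore increases by at most $2\zeta\le1/8$. Thus $g_s(y')\le g_s(x)-1/8$. Since $16\gamma\le1$ and $16\gamma\zeta=\gamma/L$, the point $y=x+16\gamma(y'-x)$ satisfies (10).

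Suppose now that $\phi(x)>\zeta$. Choose $t\in[0,1]$, $c\in C$ and $h\in H$ such that $e=x-(1-t)c-th$ satisfies
$$t-M\|e\|>\max\{\zeta,\ \phi(x)-\zeta\gamma\}.$$
Then $t>\zeta$ and $\|e\|\le1/M$. With $v$ from (9), put
$$y=(1-t)c+(t-\zeta)h+\zeta v=x-e+\zeta(v-h).$$
We have $y\in(1-t)C+tH\subseteq C$ and $\|y-x\|\le2\zeta r=\gamma/L$. Also $\phi(y)\ge t>\phi(x)-\zeta\gamma$, so $b(y)\le b(x)+\gamma/2$. On the other hand,
$$\ell_s(y)-\ell_s(x)\le\gamma-\zeta\beta+\zeta|\ell_s(h)|=-3\gamma+\zeta|\ell_s(h)|.$$
The points $x$ and $h$ do not depend on $s$. For large $s$, the last expression is therefore at most $-5\gamma/2$, and $1+\ell_s(x)\ge1/2\ge5\gamma/2$. So the second summand of $g_s$ decreases by at least $5\gamma/2$, and (10) follows.

(III) *Choice of $\sigma$.* Let $s_x\ge1$ be such that (10) can be satisfied for all $s\ge s_x$. If $x'\in C$ and $\|x'-x\|<\gamma/\max\{\Lambda,L\}$, then a point $y$ satisfying (10) also satisfies the inequalities in (ii) at $x'$. Take a locally finite continuous partition of unity $(\psi_i)$ on $C$ subordinate to these balls, with corresponding centres $x_i$, and put $\sigma=\sum_i s_{x_i}\psi_i$. For each $x'$ there is an index $i$ with $\psi_i(x')>0$ and $\sigma(x')\ge s_{x_i}$. This proves (ii). □

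A gliding hump argument now produces infinite slope everywhere.

**Theorem 11** *Assume that $C$ is separable or that $X$ is weakly compactly generated, and that $C$ is not essentially solid. Then there is a continuous admissible bifunction $F$ on $C$ with $D(A^F)=\emptyset$. Moreover, for every compact $K\subseteq C$ there is a continuous convex function $f:C\to\mathbb R$ with $\partial f(x)=\emptyset$ for all $x\in K$.*

**Proof.** Assume that $0\in C$. If $C$ is separable, we work in its closed linear span. This is a weakly compactly generated space in which $C$ is still not essentially solid, and subgradients restrict to it. So Lemma 10 is available in both cases.

Put $\alpha_1=1/2$. Once $\alpha_k$ and $\Lambda_j$, $j<k$, are defined, apply Lemma 10 with
$$L_k=\frac k{\alpha_k}\Bigl(1+\sum_{j<k}\alpha_j\Lambda_j\Bigr).$$
Denote the resulting objects by $\gamma_k,\Lambda_k,\sigma_k$ and $g^k_s$, and put $\alpha_{k+1}=\alpha_k\gamma_k/(2k)$. Then
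$$\sum_{j>k}\alpha_j\le\frac{\alpha_k\gamma_k}k.$$
For any sequence $\mathbf s=(s_k)$ in $[1,\infty)$ define the convex function
$$f_{\mathbf s}(y)=\sum_{k\ge1}\alpha_k\,g^k_{s_k}(y),\qquad y\in C.$$
The series converges uniformly for $y$ in bounded sets, and uniformly in $\mathbf s$. We claim that
$$\partial f_{\mathbf s}(x)=\emptyset\qquad\text{whenever }s_k\ge\sigma_k(x)\text{ for all }k. \tag{11}$$

Put $a=3+\|x\|$, and let $y_k$ be the point supplied by Lemma 10(ii) for $g^k_{s_k}$. By the choice of $L_k$,
$$\Bigl(1+\sum_{j<k}\alpha_j\Lambda_j\Bigr)\|y_k-x\|\le\frac{a\alpha_k\gamma_k}k.$$
In particular, $3+\|y_k\|\le2a$. Estimate the terms with $j<k$ by their Lipschitz constants and those with $j>k$ by Lemma 10(i). For $k\ge6a$ we get
$$f_{\mathbf s}(y_k)-f_{\mathbf s}(x)\le\alpha_k\gamma_k\Bigl(\frac ak-1+\frac{2a}k\Bigr)\le-\frac{\alpha_k\gamma_k}2.$$
Since $\|y_k-x\|\le a\alpha_k\gamma_k/k$, a subgradient at $x$ would have norm at least $k/(2a)$ for all large $k$. This proves (11).

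Now put $\mathbf s(x)=(\sigma_k(x))_k$ and
$$F(x,y)=f_{\mathbf s(x)}(y)-f_{\mathbf s(x)}(x).$$
Each term of the defining series is jointly continuous and the convergence is locally uniform. So $F$ is continuous and admissible, and $D(A^F)=\emptyset$ by (11). For a nonempty compact $K\subseteq C$, take $f=f_{\mathbf s}$ with $s_k=\max_K\sigma_k$ and apply (11) again. □

**Proof of Theorem 2.** By Corollary 7, (a) implies (b)–(f). Suppose that (a) fails and that $C$ is separable or $X$ is weakly compactly generated. The bifunction of Theorem 11 violates (d) and (e). For it, $(A^F)^\varepsilon(x)=X^*$ for all $x$ and $\varepsilon$, so it also violates (b) and (c). The second assertion of Theorem 11 shows that (f) fails. □

In [6] the density of the domain is used to conclude that its closure is convex. Without the triangle inequality we have the following alternative.

**Corollary 12** *Assume that $C$ is separable or that $X$ is weakly compactly generated. If $C$ is essentially solid, then $\overline{D(A^F)}=C$ for every admissible $F$. Otherwise every closed subset of $C$ equals $D(A^G)$ for some continuous admissible $G$.*

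**Proof.** Only the last assertion needs a proof. Take $F$ from Theorem 11, which settles the case of the empty set. For a nonempty closed set $E\subseteq C$, use $G(x,y)=\operatorname{dist}(x,E)\,F(x,y)$. □

Two questions are not settled here. We do not know whether the necessity part of Theorem 2 holds for all closed convex sets in all Banach spaces. Nor have we characterized the sets for which the conclusions hold for monotone bifunctions only. For that smaller class essential solidity is sufficient, but the reflexive theory [13] shows that it is not necessary.
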